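# A Short Proof of Han's Theorem on the Identification Capacity and Resolvability of Channels with Input Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a general channel with real inputs and an input cost constraint. Suppose that it has the strong converse property, and that the range of its admissible inputs and its Fisher information are at most $\exp(e^{o(n)})$ in blocklength $n$. Han's fundamental theorem states that the channel capacity, the identification capacity, the resolvability and the two optimized spectral information rates then coincide. We give a short, self-contained proof under the same hypotheses and for the same error ranges: the decoding error, the sum of the identification errors and the variational distance are each bounded by a constant below one. The key inequality bounds the mean error of simulating an output distribution with $M$ random codewords by twice the square root of the best probability of correctly decoding $2M$ messages. With it, the three operational quantities are shown to coincide without information densities or truncation.

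# 1 Introduction

Identification codes were introduced by Ahlswede and Dueck [1]. The receiver of such a code has only to test whether one message of its choice was sent, and this allows the number of messages to grow doubly exponentially in the blocklength $n$. Han and Verdú [2] then introduced the *resolvability*, the least rate of uniform randomness with which every output distribution of a channel can be simulated. For finite input alphabets they showed that both quantities equal the channel capacity if the channel has the strong converse property.

Han [3] (see also [4, Chapter 6]) carried this over to real inputs with a cost constraint. He assumed that the admissible inputs lie in a cube of edge at most $\exp(e^{o(n)})$, on which the Fisher information obeys a bound of the same form. Under these assumptions, [3, Theorem 6.1] orders the channel capacity $C$, the identification capacity $D$ and the resolvability $S$ as

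$$\sup_{\mathbf X}\underline I(\mathbf X;\mathbf Y)\le C(\varepsilon)\le D(\mu,\lambda)\le S(\delta)\le\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y) \tag{1.1}$$

for $\varepsilon\le\min(\mu,\lambda)$ and $\delta<1-\mu-\lambda$. The *fundamental theorem* [3, Theorem 6.2] says that, if the strong converse property also holds, all five quantities are equal whenever $\varepsilon<1$, $\mu+\lambda<1$ and $\delta<1$. Related continuous-input results are due to Burnashev [5], for additive noise and continuous-time channels, and to Liu et al. [6], for the second-order rate of the white Gaussian channel.

The established route from the strong converse to the resolvability has two stages. First, a coding theorem turns the strong converse property into a tail bound on the information density of every input (Verdú and Han [7]). Second, the channel is split at a threshold of the information density, and the response of each part to a random codebook is estimated separately. Hayashi [8], Oohama [9] and Cuff [10] shortened the second stage, and Watanabe [11] refined it with an auxiliary output distribution. All of these versions retain the splitting.

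In the present paper we replace both stages by one inequality. Let $p_n(M)$ be the best probability of correctly decoding $M$ equiprobable messages. If a codebook $\mathcal C$ of size $M$ is drawn from an input distribution $Q$, then its output distribution $W_{\mathcal C}$ satisfies

$$\mathrm E\,d(W_{\mathcal C},QW)\le2\sqrt{p_n(2M)}, \tag{1.2}$$

where $d$ is the variational distance. This holds for every channel with measurable transition densities, has no auxiliary parameter, and takes a few lines to prove. The strong converse property says, by its very definition, that the right-hand side vanishes at rates above capacity. The information density is then needed only to identify the two ends of (1.1).

We have not found (1.2) in the literature. Its proof uses the classical symmetrization of sums of random vectors [12, Chapter 6], as in Maurey's empirical method [13]. Symmetrization also appears in the moment estimates of [14] for quantum soft covering and privacy amplification, and a formal duality between coding and soft covering exponents is noted in [15]. Our other steps are short forms of known arguments: the bounds of Shannon [16] and of Verdú and Han [7], the code construction of [1], the counting argument of [2], and the partition into cubes of [3]. We prove each of them, so that the only information-theoretic result quoted for the main theorem is Pinsker's inequality.

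Sections 2–4 treat the channel capacity, the identification capacity and the resolvability in turn. Section 5 completes the proof of (1.1) and of the fundamental theorem. Section 6, which is not part of that proof, gives two applications.

# 2 Channel capacity with input cost

Logarithms are natural. A *general channel* $\mathbf W$ is an arbitrary sequence of Markov kernels $W^n:\mathcal X^n\to\mathcal Y^n$. Given measurable cost functions $c_n$ and a constant $\Gamma$, the *admissible* inputs form the set

$$\mathcal X^n(\Gamma)=\{x\in\mathcal X^n\mid c_n(x)\le n\Gamma\},$$

assumed nonempty. Throughout, all codewords are admissible and all input distributions are concentrated on $\mathcal X^n(\Gamma)$. An *input process* $\mathbf X$ is any sequence of such distributions, one for each $n$. We suppress $\Gamma$ and $\mathbf W$ in the notation for capacities.

Write $W_x=W^n(\cdot|x)$, and let $QW$ be the output distribution due to the input distribution $Q$. For a *codebook* $\mathcal C=(x_1,\dots,x_M)$, with repetitions allowed, put $W_{\mathcal C}=\frac1M\sum_jW_{x_j}$. The variational distance $d(P,P')=2\sup_B|P(B)-P'(B)|$ is the $L^1$ distance between densities.

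Call $\mathbf W$ *dominated* if, for all large $n$, the distributions $W_x$ with $x$ admissible have densities $w_x(y)$, jointly measurable in $(x,y)$, with respect to a $\sigma$-finite measure. Integrals over the output refer to this measure. We shall see in Lemma 5.1 that Han's assumptions imply domination.

A *code* consists of $M_n$ codewords and $M_n$ disjoint decoding sets. Its probability of error, averaged over the messages, is denoted by $\varepsilon_n$.

**Definition 2.1 (Channel capacity)** For $0\le\varepsilon<1$, $C(\varepsilon)$ is the supremum of the rates $R$ for which there are codes with

$$\limsup_{n\to\infty}\varepsilon_n\le\varepsilon,\qquad\liminf_{n\to\infty}\tfrac1n\log M_n\ge R.$$

Put $C=C(0)$. The channel has the *strong converse property* if $\varepsilon_n\to1$ whenever $\liminf\frac1n\log M_n>C$.

Let $p_n(M)$ be the supremum of $1-\varepsilon_n$ over codes with $M$ codewords. It is nonincreasing in $M$, since the worst codeword can be discarded. For a dominated channel, maximum likelihood decoding gives

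$$M\,p_n(M)=\sup_{x_1,\dots,x_M}\int\max_jw_{x_j}. \tag{2.1}$$

Set $a_n(R)=p_n(\lceil e^{nR}\rceil)$. Then

$$C=\sup\{R\mid a_n(R)\to1\},\qquad\text{and we define}\quad C^*=\inf\{R\mid a_n(R)\to0\}. \tag{2.2}$$

Directly from the definitions,

$$C\le C(\varepsilon)\le C^*\qquad(0\le\varepsilon<1), \tag{2.3}$$

and the strong converse property means that $C=C^*$.

The rest of this section serves only to identify the two ends of (1.1). For an input $X^n\sim Q$ with output $Y^n$, let $q$ be the density of $QW$ and put $i_n=\frac1n\log\bigl(w_{X^n}(Y^n)/q(Y^n)\bigr)$. The spectral information rates of an input process are the limits inferior and superior in probability of $i_n$:

$$\underline I(\mathbf X;\mathbf Y)=\sup\{R\mid\Pr\{i_n>R\}\to1\},\qquad\overline I(\mathbf X;\mathbf Y)=\inf\{R\mid\Pr\{i_n>R\}\to0\}.$$

**Theorem 2.1** (cf. Verdú and Han [7]) For a dominated channel,

$$C=\sup_{\mathbf X}\underline I(\mathbf X;\mathbf Y),\qquad C^*=\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y). \tag{2.4}$$

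*Proof:* Put $b_n(R)=\sup_Q\Pr\{i_n>R\}$. For each $R$, some input process comes within $1/n$ of this supremum at every $n$. Hence the right-hand sides in (2.4) are the thresholds (2.2) with $b_n$ in place of $a_n$. The thresholds of $a_n$ and $b_n$ agree once we show that, for all $R<R'$,

$$b_n(R')\le a_n(R)+e^{-n(R'-R)},\qquad a_n(R')\le b_n(R)+e^{-n(R'-R)}. \tag{2.5}$$

For the first inequality, take $M=\lceil e^{nR}\rceil$ and $t=e^{nR'}$. Draw $M$ codewords independently from $Q$, and decode $y$ to $j$ if $j$ is the only index with $w_{X_j}(y)>tq(y)$. The transmitted codeword passes this test with probability $\Pr\{i_n>R'\}$. Any other codeword is independent of the output, and so passes with probability at most $1/t$ by Markov's inequality. Thus $p_n(M)\ge\Pr\{i_n>R'\}-(M-1)/t$.

For the second, take $M=\lceil e^{nR'}\rceil$ and $t=e^{nR}$. Given any codebook of size $M$, let $Q$ be its empirical distribution. Integrating

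$$\max_jw_{x_j}\le tq+\sum_jw_{x_j}\mathbf 1\{w_{x_j}>tq\} \tag{2.6}$$

and using (2.1), we obtain $p_n(M)\le t/M+b_n(R)$. □

# 3 Identification capacity with input cost

An *identification code* consists of input distributions $Q_1,\dots,Q_{N_n}$ and sets $\mathcal D_1,\dots,\mathcal D_{N_n}\subset\mathcal Y^n$, which may overlap. Its error probabilities are

$$\mu_n=\max_iQ_iW(\mathcal D_i^c),\qquad\lambda_n=\max_{i\ne j}Q_jW(\mathcal D_i).$$

**Definition 3.1 (Identification capacity)** For $0\le\mu,\lambda<1$, $D(\mu,\lambda)$ is the supremum of the rates $R$ for which there are identification codes with

$$\limsup_{n\to\infty}\mu_n\le\mu,\qquad\limsup_{n\to\infty}\lambda_n\le\lambda,\qquad\liminf_{n\to\infty}\tfrac1n\log\log N_n\ge R.$$

As usual, the rate zero always counts as achievable.

**Theorem 3.1 (Direct theorem)** (cf. Ahlswede and Dueck [1]) For any general channel, $C(\varepsilon)\le D(\mu,\lambda)$ whenever $0\le\varepsilon\le\min(\mu,\lambda)$.

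*Proof:* Take codes that achieve a rate $R>0$ in Definition 2.1, and let $n$ be large. Put $L=\lfloor M_n/n^2\rfloor$ and keep the $nL$ codewords with the smallest error probabilities. At least a fraction $1-1/n$ of the code is discarded, so each retained codeword has error probability at most $\varepsilon_n'=\varepsilon_n/(1-1/n)$. Arrange these codewords in $L$ rows of length $n$.

A word $u\in\{1,\dots,n\}^L$ selects one codeword from each row. Let $Q_u$ send the selected codeword of a uniformly random row, and let $\mathcal D_u$ be the union of the $L$ selected decoding sets.

Put $\theta=\log4/\log n$. A given word agrees in at least $\theta L$ places with at most $2^Ln^{L-\theta L}=2^{-L}n^L$ words, itself included. Greedy selection therefore gives $N_n=2^L$ words, any two of which agree in fewer than $\theta L$ places. For distinct words $u,v$ among them,

$$Q_uW(\mathcal D_u^c)\le\varepsilon_n',\qquad Q_vW(\mathcal D_u)\le\theta+\varepsilon_n'.$$

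The second bound holds because, in a row where $u$ and $v$ differ, the output can fall in $\mathcal D_u$ only through a decoding error. Finally, $\theta\to0$ and $\log\log N_n=\log M_n-O(\log n)$. □

# 4 Channel resolvability with input cost

**Definition 4.1 (Channel resolvability)** For $\delta\ge0$, a rate $R$ is *$\delta$-achievable* if for every input process $\{Q^{(n)}\}$ there are codebooks $\mathcal C_n$ of sizes $M_n$ with

$$\limsup_{n\to\infty}d(W_{\mathcal C_n},Q^{(n)}W)\le\delta,\qquad\limsup_{n\to\infty}\tfrac1n\log M_n\le R.$$

The infimum of these rates is $S(\delta)$.

The idea of our key lemma is as follows. If no decoder can tell which of $2M$ codewords was sent, then at a typical output no single likelihood is a sizable part of the sum of all likelihoods. A random halving of the codebook therefore splits this sum almost evenly.

**Lemma 4.1** For a dominated channel, let $\mathcal C=(X_1,\dots,X_M)$ be drawn independently from an input distribution $Q$. Then

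$$\mathrm E\,d(W_{\mathcal C},QW)\le2\sqrt{p_n(2M)}.$$

*Proof:* Let $\mathcal C'=(X_{M+1},\dots,X_{2M})$ be an independent copy of $\mathcal C$, let $s_1,\dots,s_M$ be independent fair signs, and write $w_j=w_{X_j}$. Since $\mathrm E\,W_{\mathcal C'}=QW$, Jensen's inequality gives

$$\mathrm E\,d(W_{\mathcal C},QW)\le\mathrm E\,d(W_{\mathcal C},W_{\mathcal C'})=\frac1M\,\mathrm E\int\Bigl|\sum_{j=1}^Ms_j(w_j-w_{M+j})\Bigr|. \tag{4.1}$$

The signs may be inserted because exchanging $X_j$ with $X_{M+j}$ preserves the joint distribution. Now fix the codewords and average over the signs. As the $w_j$ are nonnegative, at every output we have

$$\Bigl(\mathrm E_s\Bigl|\sum_{j=1}^Ms_j(w_j-w_{M+j})\Bigr|\Bigr)^2\le\sum_{j=1}^M(w_j-w_{M+j})^2\le\sum_{j=1}^{2M}w_j^2\le\Bigl(\max_{j\le2M}w_j\Bigr)\sum_{j=1}^{2M}w_j.$$

The last two factors have integrals at most $2Mp_n(2M)$, by (2.1), and exactly $2M$. By the Cauchy–Schwarz inequality, the right-hand side of (4.1) is at most $\frac1M\sqrt{2Mp_n(2M)\cdot2M}$. □

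**Theorem 4.1 (Direct theorem)** For a dominated channel, $S(\delta)\le C^*$ for all $\delta\ge0$.

*Proof:* If $R>C^*$ and $M_n=\lceil e^{nR}\rceil$, then $p_n(2M_n)\le a_n(R)\to0$. By Lemma 4.1, $R$ is $0$-achievable. □

# 5 Fundamental theorem for channels with continuous input alphabet

Now let $\mathcal X=\mathbf R$, with $\mathcal Y$ arbitrary. We make the assumptions (6.2) and (6.5) of [3]. The first is that $\mathcal X^n(\Gamma)$ lies in a cube $V_n$ whose edge length $l_n\ge2$ satisfies

$$\limsup_{n\to\infty}\tfrac1n\log\log l_n=0. \tag{5.1}$$

For the second, let the Fisher information matrix $F_n(x)$ be the second derivative at $v=x$ of the divergence $v\mapsto D(W_v\|W_x)$. We assume that it exists for $x\in V_n$ and that its operator norm satisfies

$$\limsup_{n\to\infty}\tfrac1n\log\max\Bigl\{1,\ \log\sup_{x\in V_n}\|F_n(x)\|\Bigr\}=0. \tag{5.2}$$

**Lemma 5.1** Under (5.1) and (5.2), for all large $n$ the cube $V_n$ can be partitioned into $k_n$ cells, with $\log\log(k_n+1)=o(n)$, so that $d(W_x,W_{x'})\le1/n$ whenever $x$ and $x'$ lie in the same cell. Moreover, the channel is dominated.

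*Proof:* Put $K_n=(1+\sup_{x\in V_n}\|F_n(x)\|)^{1/2}$ and fix $x\in V_n$. The divergence attains its minimum $0$ at $v=x$, so its gradient vanishes there. For $v$ sufficiently close to $x$, Pinsker's inequality and Taylor's formula give

$$d(W_v,W_x)^2\le2D(W_v\|W_x)=(v-x)F_n(x)(v-x)^{\mathrm T}+o(|v-x|^2)\le K_n^2|v-x|^2. \tag{5.3}$$

In particular, $x\mapsto W_x$ is continuous on $V_n$. On the segment from $x$ to any $x'\in V_n$, there is thus a last point $z$ with $d(W_x,W_z)\le K_n|x-z|$. If $z\ne x'$, then (5.3) at $z$ and the triangle inequality would give a later one. Hence

$$d(W_x,W_{x'})\le K_n|x-x'|\qquad(x,x'\in V_n). \tag{5.4}$$

Cut $V_n$ into $k_n=\lceil n^2K_nl_n\rceil^n$ equal cubes. Each has diameter at most $1/(nK_n)$, and $\log\log(k_n+1)=o(n)$ by (5.1) and (5.2).

For domination, take a dense sequence $\{z_k\}$ in $V_n$ and the measure $\sum_k2^{-k}W_{z_k}$. Let $z(x,m)$ be the first $z_k$ within $2^{-m}$ of $x$. By (5.4), the jointly measurable densities $w_{z(x,m)}(y)$ have summable $L^1$ increments in $m$. Their pointwise limit, set to zero where no finite limit exists, is a jointly measurable density of $W_x$. □

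The *pattern* of a codebook is the sequence of cells that contain its codewords. By the triangle inequality,

$$d(W_{\mathcal C},W_{\mathcal C'})\le1/n\qquad\text{if $\mathcal C$ and $\mathcal C'$ have the same pattern.} \tag{5.5}$$

**Lemma 5.2** Under (5.1) and (5.2), $D(\mu,\lambda)\le S(\delta)$ for all $\mu,\lambda,\delta\ge0$ with $\delta<1-\mu-\lambda$.

*Proof:* Fix $\delta'$ with $\delta<\delta'<1-\mu-\lambda$, a $\delta$-achievable rate $R$, and identification codes that meet the error conditions of Definition 3.1. For each message $i$, choose a smallest codebook $\mathcal C_i$ with $d(W_{\mathcal C_i},Q_iW)\le\delta'$, counting its size as infinite if there is none. Let $m_n$ be the largest of these sizes. Choosing for each $n$ a distribution $Q_i$ that attains $m_n$ defines a single input process. Definition 4.1, applied to this process, gives $\limsup\frac1n\log m_n\le R$.

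If $\mathcal C_i$ and $\mathcal C_j$ have the same pattern and $i\ne j$, then testing with $\mathcal D_i$ and using (5.5) gives

$$2(1-\mu_n-\lambda_n)\le d(Q_iW,Q_jW)\le2\delta'+1/n,$$

which is impossible for large $n$. So the messages have distinct patterns of length at most $m_n$, and $N_n\le(k_n+1)^{m_n}$. Therefore $\log\log N_n\le nR+o(n)$. □

**Theorem 5.1** Let $\mathbf W$ be a general channel with $\mathcal X=\mathbf R$ that satisfies (5.1) and (5.2). If $\varepsilon,\mu,\lambda,\delta\ge0$, $\varepsilon\le\min(\mu,\lambda)$ and $\delta<1-\mu-\lambda$, then

$$\sup_{\mathbf X}\underline I(\mathbf X;\mathbf Y)=C\le C(\varepsilon)\le D(\mu,\lambda)\le S(\delta)\le C^*=\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y).$$

*Proof:* The channel is dominated by Lemma 5.1. The four inequalities are (2.3), Theorem 3.1, Lemma 5.2 and Theorem 4.1. The two equalities are Theorem 2.1. □

**Theorem 5.2 (Fundamental theorem)** (Han [3]) Let $\mathbf W$ be a general channel with $\mathcal X=\mathbf R$ that satisfies (5.1), (5.2) and the strong converse property under the cost constraint $\Gamma$. If $\varepsilon,\mu,\lambda,\delta\ge0$, $\varepsilon<1$, $\mu+\lambda<1$ and $\delta<1$, then

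$$\sup_{\mathbf X}\underline I(\mathbf X;\mathbf Y)=C(\varepsilon)=D(\mu,\lambda)=S(\delta)=\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y).$$

*Proof:* Theorem 5.1 gives both $C\le D(\mu,\lambda)\le S(0)\le C^*$ and $C\le D(0,0)\le S(\delta)\le C^*$. With (2.3) and (2.4), all five quantities lie between $C$ and $C^*$. The strong converse property says that $C=C^*$. □

**Remark 5.1** The argument also repairs two points in [3]. First, the proof of Lemma 6.1 there writes the Taylor remainder of the divergence with $F_n$ at an intermediate point, which is not valid in general. For $W_x=\mathcal N(0,e^{2x})$ the Fisher information is identically $2$, whereas $D(W_{x+h}\|W_x)=\frac12(e^{2h}-1)-h>h^2$ for $h>0$. We use the expansion only locally. Second, the counting argument needs a codebook size bound that is uniform over the messages. The choice of the worst message in Lemma 5.2 supplies it.

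# 6 Two applications

## 6.1 Gaussian channels

Let the channel add stationary, zero-mean, purely nondeterministic Gaussian noise of variance $N>0$, and let the cost constraint be $|x|^2\le nP$ with $P>0$. Denote by $\sigma_1^2,\dots,\sigma_n^2$ the eigenvalues of the noise covariance matrix $\Sigma_n$. Put

$$A_i=\max(A,\sigma_i^2),\qquad C_n=\frac1{2n}\sum_{i=1}^n\log\frac{A_i}{\sigma_i^2},$$

where the water level $A$ is determined by $\sum_i(A_i-\sigma_i^2)=nP$. Note that $A\ge P$. We quote the classical capacity formula (Ihara [17]):

$$C=\lim_{n\to\infty}C_n=\frac1{4\pi}\int_{-\pi}^{\pi}\log\max\Bigl\{1,\frac{\alpha}{g(\omega)}\Bigr\}\,d\omega. \tag{6.1}$$

Here $g$ is the spectral density of the noise, normalized by $\int g=N$, and $\alpha$ is determined by $\int\max(\alpha-g,0)=P$. For white noise, (6.1) equals $\frac12\log(1+P/N)$.

**Theorem 6.1** (Han [3]) For this channel, $C(\varepsilon)$, $D(\mu,\lambda)$ and $S(\delta)$ all equal (6.1) in the parameter ranges of Theorem 5.2.

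*Proof:* Assumption (5.1) holds with $l_n=2+2\sqrt{nP}$. Let $\rho>0$ be the one-step prediction error variance of the noise. Then $\det\Sigma_n\ge\rho^n$, while each eigenvalue is at most the trace $nN$. Hence $\|F_n(x)\|=\|\Sigma_n^{-1}\|\le(nN)^{n-1}\rho^{-n}$, which gives (5.2).

For the strong converse we follow the calculation in [3]. Work in an orthonormal eigenbasis of $\Sigma_n$, and let $q$ be the density of $\prod_i\mathcal N(0,A_i)$. For an admissible $x$ and noise $Z$,

$$\log\frac{w_x(x+Z)}{q(x+Z)}-nC_n=\sum_i\Bigl(\frac{(x_i+Z_i)^2}{2A_i}-\frac{Z_i^2}{2\sigma_i^2}\Bigr).$$

Since $A_i\ge A$, with equality whenever $A_i\ne\sigma_i^2$, the mean and variance of this sum are respectively

$$\sum_i\frac{x_i^2-(A_i-\sigma_i^2)}{2A_i}\le\frac{|x|^2-nP}{2A}\le0,\qquad\sum_i\Bigl[\frac{x_i^2\sigma_i^2}{A_i^2}+\frac12\Bigl(1-\frac{\sigma_i^2}{A_i}\Bigr)^2\Bigr]\le\frac{3n}2.$$

Inequality (2.6) holds for any density $q$. Integrating it with $t=e^{n(C_n+\eta)}$, where $\eta>0$, and applying Chebyshev's inequality, we get

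$$p_n(M)\le\frac{e^{n(C_n+\eta)}}M+\frac3{2n\eta^2}.$$

Thus $C^*\le C$, and Theorem 5.2 applies. □

## 6.2 Channels without the strong converse property

For finite alphabets, Watanabe [11] used a minimax argument to prove, among other results, that $D(0,0)=C$ even without the strong converse property. Lemmas 4.1 and 5.1 give the continuous-input counterpart directly.

**Theorem 6.2** If a general channel with $\mathcal X=\mathbf R$ satisfies (5.1) and (5.2), then $D(0,0)=C$.

*Proof:* By Theorem 3.1, it suffices to show that $0<R<D(0,0)$ implies $R\le C$. Put $M=\lceil e^{nR}\rceil$. There are identification codes with $\mu_n,\lambda_n\to0$ and $N_n>k_n^M$ for all large $n$. Averaging over codebooks drawn from $Q_i$ and using Lemma 4.1, we find for each message $i$ a codebook $\mathcal C_i$ of size $M$ such that

$$W_{\mathcal C_i}(\mathcal D_i)-e_i\ge1-\mu_n-\sqrt{p_n(2M)},\qquad e_i=\tfrac12d(W_{\mathcal C_i},Q_iW). \tag{6.2}$$

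Two messages $i\ne j$ must share a pattern. By (5.5),

$$W_{\mathcal C_i}(\mathcal D_i)-e_j\le\lambda_n+\tfrac1{2n},\qquad W_{\mathcal C_j}(\mathcal D_j)-e_i\le\lambda_n+\tfrac1{2n}.$$

Compare the sum of these two inequalities with the sum of (6.2) for $i$ and $j$. This gives $\sqrt{p_n(2M)}\ge1-\mu_n-\lambda_n-\frac1{2n}\to1$, so $R\le C$. □
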